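\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Discovering Exogenous Subspaces of Nonlinear MDPs\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rewards that depend only on an exogenous subspace of the state can be removed from an MDP without changing its optimal policies. The existing guarantee for discovering such a subspace, due to Trimponias and Dietterich, assumes a tabular MDP, exact transition probabilities, and an oracle for nonconvex feasibility problems. This paper gives an algorithm that needs at most $d+2$ null-space computations in dimension $d$. For arbitrary nonlinear dynamics with light-tailed transitions, it returns a valid exogenous subspace that lies in every maximal one, and a second subspace that contains every valid one. The first contains every subspace whose next value is conditionally independent of the endogenous part and unaffected by control, under any linear mixing. The two coincide, which certifies a unique maximum, for all additive-noise MDPs and almost all tabular MDPs with a given exogenous subspace. Exceptions are unavoidable: contrary to the earlier theorem, maximal subspaces need not be unique, and the maximum dimension is NP-hard to approximate within $d^{1-\epsilon}$. Under gap conditions, both subspaces can be estimated at rate $n^{-1/2}$, from exploration data in tabular MDPs and from a simulator in continuous ones. In the latter case, a lower bound matches the exponent of the gap up to an additive constant.
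\end{abstract}

\section{Introduction}

A controller that operates a battery next to a wind farm decides when to charge, but it has no influence on the wind. Its revenue depends on both, and so do most of its meter readings. If the controller could find the combinations of readings that evolve on their own, it could subtract the revenue that they explain and learn from what remains.

Trimponias and Dietterich \cite{TD}, henceforth TD, made this idea precise. A subspace of the state space $\R^d$ is a \emph{valid} exogenous subspace if the projection of the state onto it is a Markov chain that ignores the action and the rest of the state. Their discovery algorithm, GRDS, tries the dimensions $d,d-1,\dots$ in turn, each time searching a Stiefel manifold for a subspace with zero conditional mutual information. Their main discovery theorem \cite[Theorem~6]{TD} concerns a tabular MDP whose distribution is known exactly, with an oracle performing each search. It states that the output (a) is valid, (b) has maximum dimension, and (c) is unique and contains all other valid subspaces. The implemented algorithm uses a correlation proxy and local optimization, and the theorem does not cover it.

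We ask what can be guaranteed without the oracle, without exact probabilities, and outside the tabular setting. The difficulty is that validity is a nonlinear constraint on the subspace. We replace it by a linear one. Let $Y$ and $\tilde Y$ be independent next states drawn from two state-action pairs, and consider the directions $v$ for which
\[
\E\big[\,v\cdot(Y-\tilde Y)\;\big|\;\Pi_{\cU}(Y+\tilde Y)\,\big]=0,
\]
where $\Pi_{\cU}$ projects onto a fixed subspace $\cU$. These directions form a null space. When $\cU=\{0\}$, the condition compares means and is necessary for validity. When $\cU$ contains the candidate subspace, it involves moments of all orders and is sufficient. Our algorithm makes one descending pass of each kind, and the output of the first pass serves as $\cU$ in the second.

A strength of this approach is that its output is valid whatever the form of the dynamics, and that it never rules out a better answer: adding any valid subspace to the output gives another valid subspace. A limitation is that the output does not always have maximum dimension. No polynomial-time algorithm can promise that unless $\mathrm{P}=\mathrm{NP}$, and ours reports a bound on how many dimensions it may have missed.

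Section~2 reviews earlier work. Section~3 develops the structure of valid subspaces, and Section~4 shows that TD's optimization problem is intractable in general. Section~5 gives the algorithm and the main theorem, and Section~6 treats finite samples. Our contributions are
\begin{itemize}
\item An oracle-free algorithm that brackets all maximal valid subspaces of a discrete or continuous MDP, and attains all of (a)--(c) for additive-noise MDPs and for generic tabular MDPs (Theorem~\ref{thm:main}),
\item Finite-sample guarantees that need no parametric model of the dynamics, with a lower bound (Theorems~\ref{thm:tabular}--\ref{thm:lower}), and
\item A counterexample to (c), a corrected union theorem with a converse, and hardness results for (b) (Theorems~\ref{thm:counter}--\ref{thm:converse} and \ref{thm:hard}).
\end{itemize}

\section{Prior Work}

Dietterich, Trimponias, and Chen \cite{DTC} introduced the discovery problem for dynamics that factor as $P(x'\mid x)P(e'\mid e,x,a)$ after a linear change of coordinates. TD also allow $e'$ to depend on $x'$. Neither paper bounds the time or the data needed for discovery, and we know of no later work that does so for either model with general dynamics. Our algorithm handles every light-tailed instance of the first model.

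Other discovery results restrict the model in different ways. Efroni et al.\ \cite{PPE} require nearly deterministic endogenous dynamics. In the ExoMDP \cite{ExoMDP}, the exogenous variables are coordinates of the state and do not influence the endogenous ones. Frandsen and Ge \cite{FG} recover a hidden subspace on which the dynamics are linear. Levine et al.\ \cite{LSZ} observe that the endogenous representation of an exogenous block MDP need not be unique. Recent regret bounds \cite{Wan,Maran} take the decomposition as given.

Our descending iteration follows a classical pattern. For linear systems, the first pass computes the orthogonal complement of Kalman's controllable subspace \cite{Kalman}. Related iterations compute bisimulations of MDPs \cite{GDG} and linear lumpings of polynomial differential equations \cite{CLUE}. The new ingredient here is a linear condition that controls the whole distribution of the projected next state.

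When transitions do not depend on the current state, discovery reduces to finding a projection under which several distributions agree. This is stationary subspace analysis \cite{SSA}. Kir\'aly et al.\ \cite{Kiraly} express that problem through cumulants and study generic identifiability, and eigenvalue methods exist for its second-moment version \cite{Hara,SPP}. We adopt the cumulant viewpoint. In an MDP there is the further difficulty that the unknown subspace determines which distributions must agree.

We borrow several tools. Turning a regression condition into a differential equation for a transform is standard in characterization theory \cite{KLR}. Our matrix estimator uses kernel mean embeddings \cite{Gretton} and the median selection rule of Nemirovski and Yudin (see \cite{HS}). Our hardness construction uses the switching components of discrete tomography \cite{HT}. Our statistical lower bound uses a weakly coupled chain, as Tsiamis and Pappas \cite{TP} do for system identification.

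\section{Definitions and Structural Properties of Exogenous Subspaces}

The state space is a Borel set $\cS\subseteq\R^d$, and the action set $\cA$ is finite with at least two elements. We fix a reference action $a_0$. For $z=(s,a)$, let $P_z$ be the law of the next state. Throughout, transitions are \emph{light-tailed}: for each $z$ there is $c>0$ such that $\E e^{c\|Y\|}<\infty$ for $Y\sim P_z$. This is automatic when $\cS$ is bounded, and in particular when the MDP is \emph{tabular}, meaning that $\cS$ is finite.

We write $\Pi_\X$ for the orthogonal projection onto a subspace $\X$, and $\dist(\X,\X')=\|\Pi_\X-\Pi_{\X'}\|_F$. Given pairs $z=(s,a)$ and $\tilde z=(\tilde s,\tilde a)$, the symbols $Y$ and $\tilde Y$ denote independent draws from $P_z$ and $P_{\tilde z}$.

\subsection{Valid Subspaces}

\begin{definition}[Valid Subspace]
The pairs $z,\tilde z$ are \emph{$\X$-matched} if $\Pi_\X s=\Pi_\X\tilde s$; the actions are unrestricted. The subspace $\X$ is \emph{valid} if $\Pi_\X Y$ and $\Pi_\X\tilde Y$ have the same law for all $\X$-matched pairs. It is \emph{maximal} if it is valid and no valid subspace properly contains it.
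\end{definition}

Validity is TD's factorization $P(e',x'\mid e,x,a)=P(x'\mid x)P(e'\mid e,x,a,x')$ with $x=\Pi_\X s$ and $e=s-x$. In their oracle setting, where every state-action pair has positive probability, it is equivalent to their constraint $I(X';[E,A]\mid X)=0$. Every valid subspace of maximum dimension is maximal in our sense.

\begin{theorem}[Failure of Uniqueness]\label{thm:counter}
There is an MDP with four states, two actions, and positive transition probabilities that has two distinct valid subspaces of maximum dimension.
\end{theorem}
\begin{proof}
Let $\cS=\{0,1\}^2$. From every state, action $0$ draws the next state uniformly. Action $1$ gives probability $3/8$ to each of $(0,0),(1,1)$ and $1/8$ to each of $(0,1),(1,0)$. Each coordinate is a fair bit under both actions, so both axes are valid. The joint law depends on the action, so $\R^2$ is not valid.
\end{proof}

This MDP meets TD's hypotheses, so their Theorem~6(c) is false as stated, as are the union results behind it (their Theorem~3 and Lemma~1). Their argument treats two factorizations as statements about a single graph. Here the two factorizations orient the edge between the next-state coordinates in opposite directions. Parts (a) and (b) of their theorem are unaffected.

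In the example, the action changes how the two coordinates are coupled. The following large class of decompositions excludes this.

\begin{definition}[Separable Subspace]
The subspace $\X$ is \emph{separable} if each $P_z$ is the law of a sum $Y_{exo}+Y_{end}$ of independent vectors, where the law of $Y_{exo}\in\R^d$ depends only on $\Pi_\X s$, and $Y_{end}\in\X^\perp$.
\end{definition}

For instance, suppose that in coordinates $(e,x)$ given by an invertible linear map, $x'\sim P(\cdot\mid x)$ and $e'=h(x,x')+\zeta$. Let $h$ be arbitrary, and let $\zeta$ be conditionally independent of $x'$, with a law that depends arbitrarily on $(e,x,a)$. Then the row space of the map $s\mapsto x$ is separable. The case $h=0$ is the model of \cite{DTC}.

\subsection{Balanced Subspaces}

\begin{definition}[Balanced Subspace]
For subspaces $\cC$ and $\cU$, let $\cN(\cC;\cU)$ be the subspace of all $v\in\R^d$ such that
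\begin{equation}\label{eq:balance}
\E\big[v\cdot(Y-\tilde Y)\mid \Pi_{\cU}(Y+\tilde Y)\big]=0\quad\text{almost surely}
\end{equation}
for all $\cC$-matched pairs. We call $\X$ \emph{$\cU$-balanced} if $\X\subseteq\cN(\X;\cU)$.
\end{definition}

To analyze this condition we use the function
\[
\psi(\theta)=\psi_{z,\tilde z}(\theta)=\log\E e^{\theta\cdot Y}-\log\E e^{\theta\cdot\tilde Y},
\]
which is analytic near the origin and vanishes there.

\begin{lemma}[Cumulant Form]\label{lem:cumulant}
Fix $z$ and $\tilde z$.
\begin{enumerate}
\item[(a)] Equation~\eqref{eq:balance} holds if and only if $v\cdot\nabla\psi(\theta)=0$ for all small $\theta\in\cU$. It is also equivalent to $\E[v\cdot(Y-\tilde Y)e^{i\theta\cdot(Y+\tilde Y)}]=0$ for all $\theta\in\cU$.
\item[(b)] $\Pi_\X Y$ and $\Pi_\X\tilde Y$ have the same law if and only if $\psi(\theta)=0$ for all small $\theta\in\X$.
\end{enumerate}
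\end{lemma}
\begin{proof}
A finite signed measure is zero exactly when its Fourier transform is zero. If its total variation has an exponential moment, it suffices that its Laplace transform vanish near the origin. Indeed, that transform is then holomorphic on a tube around the imaginary subspace and vanishes on the whole tube. Applied to the difference of the two projected laws, this gives (b).

Equation~\eqref{eq:balance} says that the signed measure $F\mapsto\E[v\cdot(Y-\tilde Y)\mathbf 1\{\Pi_{\cU}(Y+\tilde Y)\in F\}]$ on $\cU$ is zero. Its Fourier transform is the last expression in (a). By independence, its Laplace transform at small $\theta\in\cU$ is
\[
\E\big[v\cdot(Y-\tilde Y)e^{\theta\cdot(Y+\tilde Y)}\big]=\E[e^{\theta\cdot Y}]\;\E[e^{\theta\cdot\tilde Y}]\;v\cdot\nabla\psi(\theta).\qedhere
\]
\end{proof}

\begin{lemma}[Properties of Balance]\label{lem:props}
\leavevmode
\begin{enumerate}
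\item[(a)] If $\cC\subseteq\cC'$ and $\cU\supseteq\cU'$, then $\cN(\cC;\cU)\subseteq\cN(\cC';\cU')$.
\item[(b)] $\X$ is valid if and only if it is $\X$-balanced.
\item[(c)] A separable subspace is $\R^d$-balanced, and hence valid.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Every $\cC'$-matched pair is $\cC$-matched, and \eqref{eq:balance} for $\cU$ implies \eqref{eq:balance} for $\cU'$ by the tower property.

(b) Since $\psi(0)=0$, the function $\psi$ vanishes on a small ball in $\X$ exactly when its derivatives along $\X$ vanish there. Apply Lemma~\ref{lem:cumulant}.

(c) By independence, $\E e^{\theta\cdot Y}$ is a product of two positive factors, so both are finite for small $\theta$. For an $\X$-matched pair, the factors from $Y_{exo}$ cancel in $\psi$. What remains depends only on $\Pi_{\X^\perp}\theta$, so $v\cdot\nabla\psi=0$ near the origin for all $v\in\X$.
\end{proof}

The union of two decompositions is valid as soon as one of them is sufficiently balanced.

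\begin{theorem}[Union with a Balanced Subspace]\label{thm:union}
Let $\X_1$ be valid, and let $\X_2$ be $\cU$-balanced for some $\cU\supseteq\X_1+\X_2$. Then $\X_1+\X_2$ is valid.
\end{theorem}
\begin{proof}
An $(\X_1+\X_2)$-matched pair is both $\X_1$-matched and $\X_2$-matched. Write a small $\theta\in\X_1+\X_2$ as $v_1+v_2$ with small $v_i\in\X_i$. Then
\[
\psi(\theta)=\psi(v_1)+\int_0^1 v_2\cdot\nabla\psi(v_1+tv_2)\,dt .
\]
The first term is zero by Lemma~\ref{lem:cumulant}(b). The integrand is zero by Lemma~\ref{lem:cumulant}(a), because $v_1+tv_2\in\cU$. Lemma~\ref{lem:cumulant}(b) now gives validity.
\end{proof}

Balance is also necessary if the union property is to survive the addition of new state variables. An \emph{extension} of a tabular MDP has state space $\cS\times\mathcal T$, for a finite $\mathcal T\subset\R^k$, and transitions of the form $P_z(s')Q_z(t')$ with $z=(s,a)$.

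\begin{theorem}[Necessity of Balance]\label{thm:converse}
In a tabular MDP, $\X$ is $\R^d$-balanced if and only if, in every extension, the sum of $\X\times\{0\}$ with every valid subspace is valid.
\end{theorem}

The proof is in Appendix~\ref{app:structure}.

\subsection{Additive Reward Decomposition}

TD's Bellman decomposition \cite[Theorem~5]{TD} removes a reward defined on one valid subspace. After Theorem~\ref{thm:counter}, one might expect to have to choose among incompatible subspaces. The next observation shows that their rewards can all be removed together. It is elementary, and it is close to the conditions for reward identifiability in \cite{Cao}.

Consider a tabular MDP with discount $\gamma\in(0,1]$ and transition matrices $P^a$. Call $f:\cS\to\R$ \emph{removable} if, for every reward function and horizon, subtracting $f$ from the reward changes the optimal action values by an amount that does not depend on the action.

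\begin{theorem}[Removable Rewards]\label{thm:reward}
A function $f$ is removable if and only if $(P^a-P^{a_0})(P^{a_0})^jf=0$ for all $a$ and all $0\le j<|\cS|$. Every sum $\sum_i f_i(\Pi_{\X_i}s)$ over valid subspaces $\X_i$ is removable.
\end{theorem}
\begin{proof}
Let $V_h=\sum_{j<h}\gamma^j(P^{a_0})^jf$. At horizon $1$ the change in action values is $V_1=f$. If the change at horizon $h$ is $V_h$ for every action, then the change at horizon $h+1$ is $f+\gamma P^aV_h$. This is independent of $a$ exactly when $P^aV_h=P^{a_0}V_h$ for all $a$, and then it equals $V_{h+1}$. Taking differences in $h$ gives the stated equations for all $j$, and the Cayley--Hamilton theorem reduces them to $j<|\cS|$.

If $\X$ is valid, the matrices $P^a$ agree on functions of $\Pi_\X s$ and map them to functions of $\Pi_\X s$. These functions therefore satisfy the equations, and so do sums of them over different subspaces.
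\end{proof}

Least squares under these linear constraints thus explains at least as much of the reward as regression on any valid subspace. It does not produce exogenous state variables, and it needs one unknown per state. We therefore return to the subspaces.

\section{Decomposing an MDP: Hardness of the Optimization Formulation}

TD formulate discovery as maximizing $\dim\X$ over valid subspaces. In this section, the input is a tabular MDP given by explicit lists of rational states and transition probabilities.

\begin{lemma}[Encoding Disjunctions]\label{lem:gadget}
Given $m$ lists, each of one to three vectors in $\mathbb Z^d$, one can construct in polynomial time a two-action MDP with positive transition probabilities in which $\X$ is valid if and only if every list contains a vector orthogonal to $\X$.
\end{lemma}
\begin{proof}
Let $\nu_\ell$ be the convolution of the signed measures $\delta_0-\delta_u$ over the vectors $u$ in list $\ell$. Its masses sum to $0$, and their absolute values sum to at most $8$. Let $\cS=\{s_1,\dots,s_N\}$ consist of the supports of all $\nu_\ell$, padded so that $N\ge m$. All transitions are uniform, except that action $1$ in state $s_\ell$, for $\ell\le m$, adds $\nu_\ell/(16N)$ to the uniform law.

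If $\X$ is valid, comparing the two actions at $s_\ell$ shows that $\nu_\ell$ projects to zero on $\X$. Conversely, if every $\nu_\ell$ projects to zero, all projected transition laws coincide. The projection of $\nu_\ell$ is zero exactly when $\prod_u(1-e^{\theta\cdot u})=0$ for all $\theta\in\X$, that is, when the subspaces $u^\perp$ cover $\X$. A real vector space is not a finite union of proper subspaces, so this means $\X\subseteq u^\perp$ for some $u$ in the list.
\end{proof}

We use two published results. For every $\epsilon>0$, it is NP-hard to approximate the maximum independent set of a $d$-vertex graph within $d^{1-\epsilon}$ \cite{Zuck}. If a polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable 3-CNF formula, then $\mathrm{NP}=\mathrm{RP}$ \cite{VV}.

\begin{theorem}[Hardness of Discovery]\label{thm:hard}
Consider two-action tabular MDPs with positive transition probabilities.
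\begin{enumerate}
\item[(a)] There can be $3^{d/3}$ valid subspaces of maximum dimension. For every $\epsilon>0$, approximating that dimension within $d^{1-\epsilon}$ is NP-hard.
\item[(b)] Suppose it is promised that one valid subspace contains all the others. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm always finds it.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Given a graph, use the list $(e_i,e_j)$ of standard basis vectors for each edge $ij$. Then $\X$ is valid exactly when $\{i: e_i\not\perp\X\}$ is independent. The maximal subspaces are therefore the coordinate subspaces of the maximal independent sets. This gives the hardness, and $d/3$ disjoint triangles give the count.

(b) Given a formula in $x_1,\dots,x_n$, index the coordinates by $0,\dots,n$. Represent $x_i$ by $e_i-e_0$ and $\neg x_i$ by $e_i+e_0$. Use one list for each clause and one for each tautology $x_i\vee\neg x_i$. The tautologies force a nonzero valid subspace to be the line through $(1,b)$ for some $b\in\{\pm1\}^n$. Reading $+1$ as true, this line is valid exactly when $b$ satisfies the formula. A uniquely satisfiable formula thus fulfills the promise, and the largest valid subspace reveals its assignment.
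\end{proof}

\section{An Algorithm for Decomposing an MDP into Exogenous and Endogenous Components}

\subsection{BRDS: Balanced Rank Descending Scheme}

Algorithm~\ref{alg:brds} lowers the rank of a candidate subspace, as GRDS does, but each step computes a null space. We call the total number of times that the dimension drops the \emph{depth} $D$. The algorithm evaluates $\cN$ exactly $D+2$ times, and $D\le d-\dim\X_-$.

\begin{algorithm}[h]
\caption{BRDS: Balanced Rank Descending Scheme}\label{alg:brds}
\begin{algorithmic}[1]
\STATE $\X_+\gets\textsc{Descend}(\R^d,\{0\})$
\STATE $\X_-\gets\textsc{Descend}(\X_+,\X_+)$
\RETURN $(\X_-,\X_+)$
\STATE \textbf{procedure} $\textsc{Descend}(\cC,\cU)$:
\LOOP
\STATE $\cC'\gets\cN(\cC;\cU)$
\STATE \textbf{if} $\dim\cC'\ge\dim\cC$ \textbf{then return} $\cC$ \textbf{else} $\cC\gets\cC'$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of the Balanced Rank Descending Scheme}

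An MDP has \emph{additive noise} if $Y=F(s,a)+\zeta$, where $F$ is arbitrary and the law of $\zeta$ is fixed. The continuous MDPs in TD's experiments are of this kind.

\begin{theorem}[Correctness of BRDS]\label{thm:main}
For every MDP with light-tailed transitions, BRDS returns subspaces $\X_-\subseteq\X_+$ such that
\begin{enumerate}
\item[(a)] $\X_-$ is valid, and $\X_-+\X$ is valid for every valid $\X$;
\item[(b)] every valid subspace lies in $\X_+$, and every maximal subspace contains $\X_-$;
\item[(c)] $\X_-$ contains every $\R^d$-balanced subspace, and in particular every separable subspace; and
\item[(d)] $\X_-=\X_+$ if and only if $\X_+$ is valid, in which case $\X_-$ is the unique maximal subspace and contains all valid subspaces.
\end{enumerate}
The equality in (d) holds for every MDP with additive noise. For any finite $\cS$ and any subspace $\X$, it also holds for Lebesgue-almost every member of the polytope of transition kernels that make $\X$ valid. On tabular MDPs with rational data, BRDS runs in deterministic polynomial time.
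\end{theorem}

\begin{proof}
Consider a call $\textsc{Descend}(\cC_0,\cU)$ with $\cN(\cC_0;\cU)\subseteq\cC_0$. By Lemma~\ref{lem:props}(a), the iterates $\cC_{k+1}=\cN(\cC_k;\cU)$ are nested. The call therefore returns a fixed point, which is $\cU$-balanced. If $\X\subseteq\cC_k$ is $\cU$-balanced, then $\X\subseteq\cN(\X;\cU)\subseteq\cC_{k+1}$. Hence the output contains every $\cU$-balanced subspace of $\cC_0$.

The first call meets the hypothesis trivially. The second meets it because
\[
\cN(\X_+;\X_+)\subseteq\cN(\X_+;\{0\})=\X_+ .
\]
Thus $\X_+$ is the largest $\{0\}$-balanced subspace, and $\X_-$ is the largest $\X_+$-balanced subspace of $\X_+$.

A valid $\X$ is $\X$-balanced, hence $\{0\}$-balanced, so $\X\subseteq\X_+$. Consequently $\X+\X_-\subseteq\X_+$, and Theorem~\ref{thm:union} with $\cU=\X_+$ shows that $\X+\X_-$ is valid. Taking $\X=\{0\}$ completes (a). If $\X$ is maximal, then $\X+\X_-=\X$, which completes (b).

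An $\R^d$-balanced subspace is both $\{0\}$-balanced and $\X_+$-balanced, so it survives both calls. With Lemma~\ref{lem:props}(c), this gives (c).

If $\X_+$ is valid, it is $\X_+$-balanced and so equals $\X_-$. The rest of (d) follows from (a) and (b). With additive noise, $\psi(\theta)=\theta\cdot(F(z)-F(\tilde z))$ has constant gradient. Then $\cN(\cC;\cU)$ does not depend on $\cU$, and the second call returns $\X_+$. The generic case follows from the next lemma, which is proved in Appendix~\ref{app:structure}.

\begin{lemma}[Generic Kernels]\label{lem:generic}
For finite $\cS$ and almost every kernel that makes $\X$ valid, $\X_+$ is valid.
\end{lemma}

Finally, in a tabular MDP, $\cN(\cC;\cU)$ is the orthogonal complement of the vectors
\begin{equation}\label{eq:rows}
\sum_{y,\tilde y\in\cS:\ \Pi_{\cU}(y+\tilde y)=t}P_z(y)P_{\tilde z}(\tilde y)\,(y-\tilde y),
\end{equation}
one for each $\cC$-matched pair and each value $t$. There are at most $|\cS|^4|\cA|^2$ of them. Each is a partial sum of a fixed list of terms formed from the input, so its bit length has a polynomial bound that does not grow from one iteration to the next. Gaussian elimination therefore performs each of the at most $d+2$ steps in polynomial time.
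\end{proof}

Both passes are needed. Let $\cA=\{0,1\}$. If $x'=\zeta_1$ and $e'=(1+a)\zeta_2$ with independent standard normal $\zeta_i$, then $\X_+=\R^2$ is invalid, and the second pass reduces it to the $x$-axis. If instead $x'$ is a fair bit and $e'=ax'$, then the $x$-axis is not $\R^2$-balanced, so a single pass with $\cU=\R^2$ would lose it. BRDS returns it as $\X_-=\X_+$.

When the outputs differ, they confine the remaining search. This recovers part (b) of TD's theorem on every tabular MDP, with an explicit running time.

\begin{corollary}[Exact Search]\label{cor:search}
Let $g=\dim\X_+-\dim\X_-$. In a tabular MDP, a valid subspace of maximum dimension can be found in time $|\cS|^g$ times a polynomial in the input length.
\end{corollary}
\begin{proof}
Start from $\cC=\X_+$. If $\cC$ is invalid, choose a $\cC$-matched pair and a state $y$ such that the two projected laws give different masses to $\Pi_{\cC}y$. For a valid $\X\subseteq\cC$, this difference must cancel after projection onto $\X$. Hence some state $y'$ has $\Pi_{\cC}y'\ne\Pi_{\cC}y$ and $\Pi_\X y'=\Pi_\X y$. Then $\X$ lies in $\cC\cap(y-y')^\perp$, whose dimension is one less than that of $\cC$. Branch over $y'$ and repeat. By Theorem~\ref{thm:main}(b), every maximal subspace is reached within $g$ levels.
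\end{proof}

\section{Discovery from Finite Samples}

\subsection{Tabular MDPs with Exploration Data}

We first keep TD's data model, in which an exploration policy visits every state-action pair infinitely often. We use only the first $n$ transitions from each pair.

Suppose $\|s\|\le B$ on $\cS$. Let $G$ be the matrix whose rows are the vectors \eqref{eq:rows} divided by $|\cS||\cA|$. Over the steps of the exact run, let $\sigma>0$ be a lower bound on the nonzero singular values of $G$. Over the same steps, let $\omega\in(0,4B]$ be a lower bound on the nonzero lengths $\|\Pi_{\cC}(y_1-y_2)\|$ and $\|\Pi_{\cU}(y_1+y_2-y_3-y_4)\|$ with $y_i\in\cS$.

The empirical algorithm treats two projections as equal when they are closer than $\omega/2$. It forms $\hat G$ from the observed transition frequencies. It replaces $\cN(\cC;\cU)$ by the span of the eigenvectors of $\hat G^\top\hat G$ with eigenvalue at most $\sigma^2/4$.

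\begin{theorem}[Tabular Sample Complexity]\label{thm:tabular}
Let $0<\epsilon<\omega/(8B)$ and
\[
n\ge\frac{128B^2}{\sigma^2\epsilon^2}\Big(|\cS|+\ln\frac{|\cS||\cA|}{\delta}\Big).
\]
With probability at least $1-\delta$, the two outputs have the same dimensions as $\X_-$ and $\X_+$ and are within distance $\epsilon$ of them.
\end{theorem}

The proof is in Appendix~\ref{app:samples}.

\subsection{Continuous MDPs with a Simulator}

Now let $\cS$ be $\R^d$ or a ball centered at the origin. Suppose we can sample from $P_z$ for any $z$, and fix a query distribution $\mu$ with full support on $\cS\times\cA$.

Given $\cC$ and $\cU$, draw $z=(s,a)\sim\mu$. Independently draw $Y_1,Y_2$ from $P_z$ and $\tilde Y_1,\tilde Y_2$ from $P_{(\Pi_{\cC}s,\,a_0)}$. With $\Delta_j=Y_j-\tilde Y_j$ and $T_j=Y_j+\tilde Y_j$, set
\[
Z=\frac{\Delta_1\Delta_2^\top+\Delta_2\Delta_1^\top}{2}\,\exp\Big(-\frac{\|\Pi_{\cU}(T_1-T_2)\|^2}{2B^2}\Big),\qquad M(\cC;\cU)=\E Z .
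\]
We make three assumptions.
\begin{enumerate}
\item[(A1)] For each $a$, the map $s\mapsto P_{(s,a)}$ is $K$-Lipschitz in the 2-Wasserstein distance.
\item[(A2)] $\E_\mu(u\cdot s)^4\le\rho^4$ for all unit vectors $u$. For every $\cC$, both $\E\|Y_1\|^4$ and $\E\|\tilde Y_1\|^4$ are at most $B^4$.
\item[(A3)] At each step of the exact run, the nonzero eigenvalues of $M(\cC;\cU)$ are at least $\sigma^2$, where $0<\sigma\le B$.
\end{enumerate}
The matrices $M$ are positive semidefinite (Lemma~\ref{lem:gram}) and the run is finite, so (A3) always holds for some $\sigma$.

\emph{Sampled BRDS} evaluates $\cN(\cC;\cU)$ as follows. It forms $q=\lceil 8\ln((d+2)/\delta)\rceil$ averages, each of $n$ fresh copies of $Z$. It lets $\hat M$ be the average that is the center of the smallest Frobenius ball containing more than half of the averages. It returns the span of the eigenvectors of $\hat M$ with eigenvalue at most $\sigma^2/4$. A run makes at most $4nq(d+2)$ simulator calls and $d+2$ eigendecompositions.

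\begin{theorem}[Continuous Sample Complexity]\label{thm:continuous}
Assume (A1)--(A3), and let $\kappa=\max\{2,\,6K\rho/\sigma\}$. Let $0<\epsilon\le1/2$ and
\[
n\ge 10^6\,(B/\sigma)^6\,\kappa^{2D+2}\,\epsilon^{-2}.
\]
With probability at least $1-\delta$, the outputs of Sampled BRDS have the same dimensions as $\X_-$ and $\X_+$ and are within distance $\epsilon$ of them.
\end{theorem}

The dynamics are never estimated. Although they are only assumed to be Lipschitz, the dependence on $\epsilon$ is $\epsilon^{-2}$ in every dimension.

\begin{proof}
Let $\theta\sim N(0,B^{-2}I)$ be independent of $z\sim\mu$, and define
\[
\phi(z,\theta)=\E\big[\Delta_1e^{i\theta\cdot\Pi_{\cU}T_1}\mid z,\theta\big].
\]
Let $G=G(\cC;\cU)$ map $v\in\R^d$ to $v\cdot\phi$, viewed as an element of the real Hilbert space of square-integrable complex functions of $(z,\theta)$. We write $\|G\|_F=(\E\|\phi\|^2)^{1/2}$ for its Hilbert--Schmidt norm. We rely on three lemmas, whose proofs are in Appendix~\ref{app:samples}.

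\begin{lemma}[Gram Representation]\label{lem:gram}
$M(\cC;\cU)=G^*G$, and its null space is $\cN(\cC;\cU)$. Moreover,
\[
\|G(\hat\cC;\hat\cU)-G(\cC;\cU)\|_F\le3K\rho\dist(\hat\cC,\cC)+4B\dist(\hat\cU,\cU).
\]
\end{lemma}

\begin{lemma}[Estimation Error]\label{lem:estimate}
For fixed $\cC$ and $\cU$, we have $\|\hat M-M(\cC;\cU)\|_F\le24B^2/\sqrt n$ with probability at least $1-\delta/(d+2)$.
\end{lemma}

\begin{lemma}[Null-Space Perturbation]\label{lem:perturb}
Let $G,\hat G$ be linear maps from $\R^d$ to a Hilbert space, and let the nonzero singular values of $G$ be at least $\sigma$. Let $\hat M$ be symmetric. Suppose that $\|\hat G-G\|_F\le\xi$, that $\|\hat M-\hat G^*\hat G\|_F\le\eta$, and that $r=2\xi/\sigma+4\eta/\sigma^2\le1/2$. Then the eigenvectors of $\hat M$ with eigenvalue at most $\sigma^2/4$ span a subspace that has the dimension of $\ker G$ and is within distance $r$ of it.
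\end{lemma}

Each step uses fresh samples, so with probability at least $1-\delta$ the bound of Lemma~\ref{lem:estimate} holds at all steps. Put $\beta=96B^2/(\sigma^2\sqrt n)$. Suppose the current estimates of $\cC$ and $\cU$ have errors at most $u$ and $w$. By the lemmas, the estimate of $\cN(\cC;\cU)$ has the correct dimension and error at most
\begin{equation}\label{eq:recursion}
\kappa u+(8B/\sigma)w+\beta,
\end{equation}
provided that this number is at most $1/2$. While that holds, the sampled and exact runs make the same stopping decisions.

Let the two passes contain $D_1$ and $D_2$ drops. In the first pass $w=0$, and the error bounds satisfy $u_0=0$ and $u_{k+1}=\kappa u_k+\beta$. Since $\kappa\ge2$, we have $u_k+\beta\le\kappa^k\beta$.

In the second pass $w=u_{D_1}$. With $\beta'=\beta+8Bw/\sigma$, the bounds satisfy $u'_0=w$ and $u'_{k+1}=\kappa u'_k+\beta'$. Hence
\[
u'_k+\beta'\le\kappa^k(w+\beta')\le9(B/\sigma)\kappa^{D_1+k}\beta .
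\]
The passes take $D_1+1$ and $D_2+1$ steps. Every instance of \eqref{eq:recursion} is therefore at most $864(B/\sigma)^3\kappa^{D+1}/\sqrt n\le\epsilon\le1/2$. This justifies each step and proves the claim.
\end{proof}

The exponential dependence on depth is a property of the problem, even for linear dynamics.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $D\ge1$, $0<\sigma\le1/6$, and $0<\epsilon\le1/3$. There are two linear-Gaussian MDPs on $\R^{D+1}$ of depth $D$ that satisfy (A1)--(A3) with $K=\rho=2$ and $B=4\sqrt{D+2}$ and have the following property. If an algorithm makes $N$ adaptive simulator calls and, in each MDP, estimates $\X_-=\X_+$ within distance $\epsilon$ with probability at least $3/4$, then
\[
N\ge\frac{1}{9\epsilon^2(3\sigma)^{2D}} .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For fixed $D$, Theorem~\ref{thm:continuous} uses $O(\sigma^{-2D-8}\epsilon^{-2})$ calls with these parameters. Its exponent of $\epsilon$ is thus optimal, and its exponent of $\sigma$ is optimal up to an additive $8$.

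\subsection{Consequences for the Learned Policy}

\begin{corollary}[Policy Loss]
Suppose $\dist(\hat\X,\X_-)\le\epsilon$, and $\E\|S_t\|\le R$ under every policy at each of the $H$ steps of an episode. Let $f$ be any $L$-Lipschitz function, such as a fitted exogenous reward. A policy that is optimal after $f(\Pi_{\hat\X}s)$ is subtracted from the reward is within $2HLR\epsilon$ of optimal in the original MDP.
\end{corollary}
\begin{proof}
Since $\X_-$ is valid, induction on $t$ shows that the law of $\Pi_{\X_-}S_t$ does not depend on the policy. Subtracting $f(\Pi_{\X_-}s)$ therefore shifts all expected returns by the same constant. Replacing $\X_-$ by $\hat\X$ changes each reward by at most $L\epsilon\|s\|$, and so changes each expected return by at most $HLR\epsilon$. Apply this to the two optimal policies.
\end{proof}

\section{Limitations}

When $\X_-\ne\X_+$, BRDS may miss valid directions. In the MDP of Theorem~\ref{thm:counter}, it returns only $\{0\}$ and $\R^2$. Corollary~\ref{cor:search} closes the gap for tabular MDPs at exponential cost, and we have no analog for continuous ones. Like TD, we consider only linear projections of the state.

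The sampled algorithms need the constants $B$ and $\sigma$, and also $\omega$ in the tabular case. The continuous guarantee uses a simulator that can be set to chosen states, so it does not apply to a single logged trajectory. We have not optimized the constants or run experiments.

\section{Concluding Remarks}

Regressing the difference of two next states on their sum turns exogeneity into a linear condition. Two descending passes with this condition give a valid subspace, an outer bound on all valid subspaces, and a certificate of optimality when the two agree. This removes the optimization oracle, the exact distribution, and the tabular restriction from the discovery guarantee. The unconditional form of that guarantee is out of reach, because uniqueness can fail and maximum dimension is NP-hard to approximate. A natural next question is which continuous MDPs allow the same rates from exploration data alone.

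\appendix

\section{Proofs of the Remaining Structural Results}\label{app:structure}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
In an extension, the difference of cumulant generating functions has the form $\psi(\theta)+\psi^Q(\theta')$. If $\X$ is $\R^d$-balanced, Lemma~\ref{lem:cumulant}(a) shows that $\X\times\{0\}$ is $\R^{d+k}$-balanced, and Theorem~\ref{thm:union} applies.

For the converse, take $k=d$. Let $Q_z$ be the convolution of the laws $P_w$ over all state-action pairs $w\ne z$, so that $\psi^Q=-\psi$. Let $\mathcal T$ contain $-\cS$ and the supports of all $Q_z$. The law of $s'+t'$ does not depend on $z$, so the diagonal $\{(\theta,\theta):\theta\in\R^d\}$ is valid. By hypothesis, its sum $\mathcal Y$ with $\X\times\{0\}$ is valid.

If $(s,a)$ and $(\tilde s,\tilde a)$ are $\X$-matched, then $((s,-s),a)$ and $((\tilde s,-\tilde s),\tilde a)$ are $\mathcal Y$-matched. Lemma~\ref{lem:cumulant}(b) at the point $(\theta+v,\theta)\in\mathcal Y$ gives $\psi(\theta+v)=\psi(\theta)$ for all small $\theta\in\R^d$ and $v\in\X$. Differentiating in $v$ shows that $\X$ is $\R^d$-balanced.
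\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Let $\cE=\spn\{y-y':y,y'\in\cS,\ \Pi_\X y=\Pi_\X y'\}$ and $\bar\X=\cE^\perp\supseteq\X$. The projections onto $\X$ and $\bar\X$ induce the same partition of $\cS$. Hence $\bar\X$ is valid throughout the polytope, and $\bar\X\subseteq\X_+$. If $\cE=\{0\}$, we are done.

Otherwise choose a basis $y_1-y_1',\dots,y_k-y_k'$ of $\cE$ from its defining vectors. Since $k<|\cS|$, we can choose distinct states $s_1,\dots,s_k$. Fix $a_1\neq a_0$, and let $h_j$ be the mean of $P_{(s_j,a_1)}$ minus the mean of $P_{(s_j,a_0)}$. Validity of $\bar\X$ gives $h_j\in\cE$.

The Gram determinant of $h_1,\dots,h_k$ is a polynomial in the kernel. To see that it is nonzero, start from uniform transitions and add $(\delta_{y_j}-\delta_{y_j'})/|\cS|$ to each $P_{(s_j,a_1)}$. This kernel lies in the polytope and has $h_j=(y_j-y_j')/|\cS|$. The determinant therefore vanishes only on a null set of the affine hull of the polytope.

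Off this set, the $h_j$ span $\cE$. The first iterate $\cN(\R^d;\{0\})$ is orthogonal to every $h_j$, so $\X_+\subseteq\bar\X$. Thus $\X_+=\bar\X$, which is valid.
\end{proof}

\section{Proofs of the Finite-Sample Results}\label{app:samples}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
We have $\E_\theta e^{i\theta\cdot t}=\exp(-\|t\|^2/(2B^2))$. The pairs $(\Delta_1,T_1)$ and $(\Delta_2,T_2)$ are independent and identically distributed given $z$. Hence $v^\top Mv=\E|v\cdot\phi|^2$, and $M=G^*G$ because $M$ is symmetric.

\emph{Null space.} By (A1), the next states along a convergent sequence of queries can be coupled to converge in mean square. So $\phi$ is jointly continuous in $(s,\theta)$. Since $\mu$ has full support, $Mv=0$ exactly when $v\cdot\phi$ vanishes everywhere. By Lemma~\ref{lem:cumulant}(a), this means that \eqref{eq:balance} holds for every pair of the form $z=(s,a)$, $z_0=(\Pi_{\cC}s,a_0)$. These pairs are $\cC$-matched. Conversely, any $\cC$-matched $z,\tilde z$ share the same $z_0$, and $\psi_{z,\tilde z}=\psi_{z,z_0}-\psi_{\tilde z,z_0}$. Lemma~\ref{lem:cumulant}(a) then gives \eqref{eq:balance} for $z,\tilde z$. Thus $\ker M=\cN(\cC;\cU)$.

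\emph{Sensitivity.} Write $u=\dist(\hat\cC,\cC)$ and $w=\dist(\hat\cU,\cU)$, and fix $z$. Independently of $Y\sim P_z$, couple $\tilde Y\sim P_{(\Pi_{\cC}s,a_0)}$ and $\hat Y\sim P_{(\Pi_{\hat\cC}s,a_0)}$ so that
\[
(\E\|\hat Y-\tilde Y\|^2)^{1/2}\le\ell(z):=K\|(\Pi_{\hat\cC}-\Pi_{\cC})s\| .
\]
Let $t=\Pi_{\cU}(Y+\tilde Y)$ and $\hat t=\Pi_{\hat\cU}(Y+\hat Y)$. Then $\|\hat t-t\|\le\|\hat Y-\tilde Y\|+w\|Y+\tilde Y\|$, and
\[
\hat\phi(z,\theta)-\phi(z,\theta)=\E\big[(\tilde Y-\hat Y)e^{i\theta\cdot\hat t}+(Y-\tilde Y)(e^{i\theta\cdot\hat t}-e^{i\theta\cdot t})\big].
\]
The $L^2(\theta)$ norm of $e^{i\theta\cdot\hat t}-e^{i\theta\cdot t}$ is at most $\|\hat t-t\|/B$. Put $b(z)^2=\E[(\|Y\|+\|\tilde Y\|)^2\mid z]$. The inequalities of Minkowski and Cauchy--Schwarz give
\[
\|\hat\phi(z,\cdot)-\phi(z,\cdot)\|_{L^2(\theta)}\le\ell(z)+\frac{b(z)\ell(z)+w\,b(z)^2}{B}.
\]
By (A2) and Jensen's inequality, $\|b\|_{L^4(\mu)}\le2B$. If $r_j$ are the rows of $\Pi_{\hat\cC}-\Pi_{\cC}$, then
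\[
\|\ell\|_{L^4(\mu)}^2\le K^2\sum_j\|(r_j\cdot s)^2\|_{L^2(\mu)}\le K^2\rho^2u^2 .
\]
Taking the $L^2(\mu)$ norm of the preceding bound and applying Cauchy--Schwarz gives $K\rho u+2K\rho u+4Bw$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:estimate}]
By (A2), $\E\|Z\|_F^2\le\E[\|\Delta_1\|^2\|\Delta_2\|^2]\le16B^4$. By Chebyshev's inequality, each average is within $r=8B^2/\sqrt n$ of $M$ with probability at least $3/4$. Call such an average good. By Hoeffding's inequality, more than half of the averages are good, except with probability $e^{-q/8}\le\delta/(d+2)$.

In that case, the ball of radius $2r$ around a good average contains a majority. The selected ball thus has radius at most $2r$, and it contains a good average. Its center is within $3r$ of $M$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:perturb}]
We follow the arguments of \cite{DK,Wedin}. The hypothesis gives $\xi\le\sigma/4$ and $\eta\le\sigma^2/8$. Let $\Pi$ project onto $\ker G$, let $k$ be its rank, and let $M'=\hat G^*\hat G$.

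By Weyl's inequality for singular values, the $k$ smallest eigenvalues of $M'$ are at most $\sigma^2/16$, and the others are at least $9\sigma^2/16$. The corresponding bounds for $\hat M$ are $3\sigma^2/16$ and $7\sigma^2/16$. The threshold therefore selects exactly $k$ eigenvectors.

Let $\Pi'$ and $\hat\Pi$ project onto the bottom $k$ eigenvectors of $M'$ and $\hat M$. Since $M'\succeq(9\sigma^2/16)(I-\Pi')$,
\[
\tfrac{3\sigma}{4}\|(I-\Pi')\Pi\|_F\le\|\hat G\Pi\|_F=\|(\hat G-G)\Pi\|_F\le\xi .
\]
If $\hat Mx=\hat\lambda x$ and $M'y=\lambda'y$, then $x^\top(\hat M-M')y=(\hat\lambda-\lambda')x^\top y$. For an upper eigenvector $x$ and a lower eigenvector $y$, we have $\hat\lambda-\lambda'\ge3\sigma^2/8$. Summing squares over such pairs gives $\frac{3\sigma^2}{8}\|(I-\hat\Pi)\Pi'\|_F\le\eta$.

Projections of equal rank satisfy $\|\Pi-\Pi'\|_F=\sqrt2\,\|(I-\Pi')\Pi\|_F$. Hence
\[
\|\hat\Pi-\Pi\|_F\le\frac{4\sqrt2}{3}\,\frac{\xi}{\sigma}+\frac{8\sqrt2}{3}\,\frac{\eta}{\sigma^2}\le r.\qedhere
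\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tabular}]
By the strong Markov property, the first $n$ transitions from $z$ are independent draws from $P_z$. Let $\alpha=\sigma\epsilon/(8B)$. Hoeffding's inequality and a union bound over subsets of $\cS$ give $\|\hat P_z-P_z\|_1\le\alpha$ for all $z$, except with probability $|\cS||\cA|2^{|\cS|}e^{-n\alpha^2/2}\le\delta$.

Suppose inductively that the current estimates of $\cC$ and $\cU$ have the correct dimensions and errors at most $\epsilon$. Every vector whose projection is tested has length at most $4B$, and $4B\epsilon<\omega/2$. So all equality tests are answered correctly, and $\hat G$ has the same row labels and ranges of summation as $G$.

For a fixed pair $z,\tilde z$, the errors in the vectors \eqref{eq:rows} have total length at most
\[
2B\,\|\hat P_z\otimes\hat P_{\tilde z}-P_z\otimes P_{\tilde z}\|_1\le4B\alpha .
\]
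There are at most $(|\cS||\cA|)^2$ pairs, so $\|\hat G-G\|_F\le4B\alpha=\sigma\epsilon/2$. Lemma~\ref{lem:perturb} with $\eta=0$ shows that the next estimate has the correct dimension and error at most $\epsilon$. The stopping decisions therefore agree with the exact run, which completes the induction.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $c=3\sigma\le1/2$, and let $e_0,\dots,e_D$ be the standard basis. Define $\Phi$ by $\Phi e_0=e_0$, $\Phi e_D=e_D$, and $\Phi e_j=ce_{j+1}$ for $1\le j<D$. For $\tau\in\{0,3\epsilon\}$, consider the MDP with actions $\{0,1\}$ and transitions
\[
Y=\Phi s+a\,(ce_1+\tau c^De_0)+\zeta,\qquad\zeta\sim N(0,I).
\]
Take $a_0=0$. Under $\mu$, let $s\sim N(0,I)$ and let $a$ be an independent fair bit.

We have $\|\Phi\|\le2$, the action vector has length at most $1$, and $\E\|\zeta\|^4=\E\|s\|^4\le(D+2)^2$. These bounds give (A1) and (A2). The noise is additive, so $\X_-=\X_+$.

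\emph{Depth and gap.} Put $f_j=e_j+\tau c^{D-j}e_0$ for $1\le j\le D$. The action vector is $cf_1$. Also $\Phi f_j=cf_{j+1}$ for $j<D$, and $\Phi f_D=f_D$. Let $\cE_k=\spn\{f_1,\dots,f_k\}$, with $\cE_0=\{0\}$. The Gram matrix of $f_1,\dots,f_k$ is the identity plus a positive semidefinite matrix of norm at most $4/3$. Hence
\[
\Pi_{\cE_k}\preceq\sum_{j\le k}f_jf_j^\top\preceq3\,\Pi_{\cE_k}.
\]
Given $z$, the Gaussian vectors $\Delta_j$ and $T_j$ are independent, and $T_1-T_2\sim N(0,4I)$. Therefore
\[
M(\cE_k^\perp;\cU)=\alpha_{\cU}\Big(\Phi\,\Pi_{\cE_k}\Phi^\top+\frac{c^2}{2}f_1f_1^\top\Big),
\]
where $\alpha_{\cU}$ is the mean of the exponential factor in $Z$. If $\dim\cU\le1$, then $\alpha_{\cU}\ge1-2/B^2\ge1/2$.

With $k'=\min\{k+1,D\}$, the displayed matrix has range $\cE_{k'}$ and dominates $(c^2/6)\Pi_{\cE_{k'}}$. The first pass thus visits $\cE_0^\perp,\dots,\cE_D^\perp$, and the second makes no change. The depth is $D$, and (A3) holds because $c^2/6\ge\sigma^2$.

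\emph{Testing.} The output $\cE_D^\perp$ is the line through $e_0-\tau\sum_{j=1}^Dc^{D-j}e_j$. The sum is orthogonal to $e_0$ and has length at least $1$. The two lines are therefore at distance at least $\sqrt2\cdot3\epsilon/\sqrt{1+9\epsilon^2}\ge3\epsilon$. An estimator as in the theorem distinguishes the two MDPs, so the laws of its transcripts have total variation distance at least $1/2$.

At any query, the two response laws have Kullback--Leibler divergence at most $9\epsilon^2c^{2D}/2$. The chain rule and Pinsker's inequality give $1/2\le(9N\epsilon^2c^{2D}/4)^{1/2}$, which is the claimed bound.
\end{proof}

\end{document}
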